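\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Riesz transforms for the interchange and exclusion processes:\\ bounds independent of the volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $-L$ be the generator of the nearest-neighbor interchange process on the torus $(\Z/N\Z)^d$, and let $\nabla f$ be the vector of increments of $f$ under all nearest-neighbor transpositions. We prove that
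\[
\|\nabla f\|_{L^p(\ell^2)}\simeq\|L^{1/2}f\|_{L^p},\qquad 2\le p<\infty,
\]
with constants that depend on $p$ and $d$ but not on $N$. The same equivalence follows for the symmetric simple exclusion process, on every slice of the Hamming cube over the torus and in equilibrium on $\Z^d$. This is an analogue of Lust-Piquard's dimension-free inequality for interacting conservative dynamics, which have no product structure, no uniform spectral gap and no nonnegative Bakry--\'Emery curvature. The proof rests on an approximate commutation between $L$ and a coarse derivative in the position of a tagged particle. For $1<p<2$ there is no upper bound for $\nabla f$ that is uniform in $N$.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

Lust-Piquard \cite{LP98,LP04} bounded the Riesz vector on the Hamming cube, and on products of abelian groups, independently of the dimension for $p\ge2$. Junge--Mei--Parcet \cite{JMP18} extended this to semigroups of Fourier multipliers on group von Neumann algebras. Domelevo--Ivanisvili--Petermichl--Volberg \cite{DIPV26} recently found a commutative proof by a Bellman function and a two-point inequality. Their constant was improved by D'Emilio \cite{DE26}, and the fractional substitute for $p<2$ was obtained in \cite{XZ26,JLZZ26}. For other product spaces see Wr\'obel \cite{Wr14,Wr17}.

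The argument of \cite{DIPV26} has two parts. The bilinear imbedding is proved edge by edge and makes no use of the shape of the graph. The weak representation of the Riesz transform uses that derivatives commute with the semigroup. On manifolds, Bakry's theorem \cite{Ba87} replaces this commutation by nonnegative curvature.

We treat two basic interacting particle systems in which both properties fail. In the interchange and exclusion processes, particles are exchanged across the bonds of a lattice, and exchanges across adjacent bonds do not commute. The spectral gap is of order $N^{-2}$, so the failure of commutation has to be controlled over arbitrarily long times. We show that a suitably averaged derivative does commute with the dynamics, up to an error that decays like a power of the scale. The Riesz inequality follows for all $2\le p<\infty$ and in every lattice dimension. To our knowledge, no bound uniform in $N$ was known for any $p>2$, even when $d=1$.

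The point of view is that of homogenization. In finite dimension it was applied to singular integrals by Avellaneda--Lin \cite{AL91} and Alexopoulos \cite{Al92}. For particle systems there is a well-developed $L^2$ theory, see \cite{Qu92,KL99,GGM22}. Besides the scheme of \cite{DIPV26}, we borrow the decomposition of transpositions along paths from Quastel \cite{Qu92} and Diaconis--Saloff-Coste \cite{DS93}. We also use the entropy bound for differences of heat kernels from Erschler--Karlsson \cite{EK10} and Benjamini--Duminil-Copin--Kozma--Yadin \cite{BDKY15}.

\subsection{Discrete Riesz vector for the interchange process}

Let $N\ge3$ and $V=(\Z/N\Z)^d$. Denote the unit vectors by $e_1,\dots,e_d$ and the set of nearest-neighbor bonds by $\cB$. Fix a set $\cA$ of $N^d$ labels. Let $\Omega$ be the set of bijections $\sigma:V\to\cA$, with the uniform probability measure, expectation $\E$ and inner product $\langle\cdot,\cdot\rangle$. A permutation $\gamma$ of $V$ acts on functions by $(\gamma f)(\sigma)=f(\sigma\circ\gamma)$. If $\tau_{xy}$ is the transposition of $x$ and $y$, set
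\[
\nabla_{xy}\coloneqq\tau_{xy}-1,\qquad
\nabla f\coloneqq(\nabla_bf)_{b\in\cB},\qquad
L\coloneqq-\sum_{b\in\cB}\nabla_b,\qquad P_t\coloneqq e^{-tL}.
\]
The Riesz vector is $\nabla L^{-1/2}$, where $L^{-1/2}$ vanishes on constants. We write $\|F\|_p$ for the $L^p$ norm of the Euclidean length $|F|$. In particular $|\nabla f|^2=\sum_b|\nabla_bf|^2$.

To see that the curvature is not nonnegative, let $N$ be large and let $f$ be, locally, the difference of the first coordinates of two given labels. Then $Lf=0$ locally. But $|\nabla f|^2$ equals $6$ when the two labels are neighbors in the first direction and $4$ otherwise, so it is not subharmonic.

\subsection{Discrete Riesz vector for the exclusion process}

The same formulas define $\nabla$, $L$ and $P_t$ on the Hamming cube $\{-1,1\}^V$, where $\tau_{xy}$ exchanges two coordinates. This is the symmetric simple exclusion process. It is reversible for every permutation-invariant probability measure, for example the uniform measure on a slice $\{\sum_x\eta_x=m\}$. On $\{-1,1\}^{\Z^d}$ we use an i.i.d.\ measure and local functions, that is, functions of finitely many coordinates. In all cases
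\begin{equation}\label{eq:sqrt}
L^{1/2}f=\frac1{2\sqrt\pi}\int_0^\infty(f-P_tf)\,t^{-3/2}\,dt .
\end{equation}

\subsection{Main theorems and the range \texorpdfstring{$p<2$}{p<2}}

\begin{theorem}[Boundedness uniformly in the volume]\label{thm:main}
Let $d\ge1$ and $2\le p<\infty$. There is a constant $C_{p,d}$ such that for every $N\ge3$ and every $f:\Omega\to\R$,
\[
\|\nabla f\|_p\le C_{p,d}\,\|L^{1/2}f\|_p .
\]
\end{theorem}

The reverse inequality does not depend on the geometry. We obtain it by adapting the obstacle method of Ouyang--Spector--Stockdale \cite{OSS26}, which was carried over to manifolds and graphs in \cite{CJLL26,Wa26}. The two inequalities together give a Calder\'on--Zygmund estimate for the Poisson equation.

\begin{theorem}[Two-sided estimate and Poisson equation]\label{thm:two}
Let $2\le p<\infty$. Suppose that $\omega=(\omega_b)_{b\in\cB}$ satisfies $\tau_b\omega_b=-\omega_b$ and that $Lf=-\sum_b\omega_b$ on $\Omega$. Then
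\[
C_{p,d}^{-1}\|\nabla f\|_p\le\|L^{1/2}f\|_p\le C_p\|\omega\|_p .
\]
In particular, taking $\omega=\nabla f$, the norms $\|\nabla f\|_p$ and $\|L^{1/2}f\|_p$ are equivalent uniformly in $N$.
\end{theorem}

\begin{corollary}[Exclusion process]\label{cor:sep}
Let $2\le p<\infty$. The inequalities
\[
C_{p,d}^{-1}\|\nabla f\|_p\le\|L^{1/2}f\|_p\le C_p\|\nabla f\|_p
\]
hold on $\{-1,1\}^V$ for every permutation-invariant probability measure. They also hold for local functions on $\{-1,1\}^{\Z^d}$ for every i.i.d.\ measure. On the torus, both processes satisfy
\[
\|\nabla P_tf\|_p\le C'_{p,d}\min\big\{t^{-1/2}\|f\|_p,\ \|\nabla f\|_p\big\},\qquad t>0.
\]
\end{corollary}

Lamberton's example, reported in \cite{LP98}, shows that the range of $p$ cannot be enlarged.

\begin{proposition}[Failure for $1<p<2$]\label{prop:fail}
If $1<p<2$, the norm of $\nabla L^{-1/2}$ on $L^p(\Omega)$ is at least $c\,|\cB|^{1/p-1/2}$, with $c>0$ universal.
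\end{proposition}

\begin{remark}
The number of sites $N^d$ plays the role of the dimension of the cube. We do not track the dependence of the constants on $p$ and $d$. The proof uses translation invariance, and it does not cover boxes with free boundary.
\end{remark}

Here is the plan of the proof of Theorem \ref{thm:main}. Let $R$ be the norm of the Riesz vector. We introduce two smaller norms. The first, $R_s$, is tested only against weights that are smooth at time scale $s$. The second, $D$, is the norm with $\ell^p(\cB)$ in place of $\ell^2(\cB)$. With $\theta=1-2/p$ we prove
\[
R\lesssim1+s^{\theta/2}R_s,\qquad
R_s\lesssim\sqrt s+s^{-\theta/10}(R_s+D),\qquad
D\lesssim\sqrt s+\sqrt{\log s}\;R_s
\]
in Sections \ref{sec:weights}, \ref{sec:tagged} and \ref{sec:entropy} respectively. The power beats the logarithm, so one large value of $s$ closes the estimates.

\section{Preliminary results}

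For $p=2$, Theorem \ref{thm:main} follows from the identity
\[
\cE(f)\coloneqq\langle Lf,f\rangle=\tfrac12\E|\nabla f|^2 .
\]
So we fix $2<p<\infty$ and put
\[
q=\frac p{p-1},\qquad\theta=1-\frac2p,\qquad J_t=(1+tL)^{-1}.
\]
Constants in $\lesssim$ and $O(\cdot)$ depend only on $p$ and $d$. The norm of an operator between $L^p$ spaces is written $\|\cdot\|$. All such norms are finite, because $\Omega$ is finite. Functions may take values in a Euclidean space $H$, in which case permutations and $L$ act on each component. Note that $\nabla_b$ is self-adjoint and $\nabla_b^2=-2\nabla_b$.

\subsection{Semigroup estimates}

We use three classical facts, whose constants do not depend on the symmetric Markov semigroup or on $H$.

First, by Cowling's theorem \cite{Co83}, there is an angle $\alpha_p<\pi/2$ with the following property. If $m$ is holomorphic on $\{|\arg\lambda|<\alpha_p\}$, and $|m|\lesssim1$ there and at $0$, then $\|m(tL)\|\lesssim1$ for all $t>0$. We call such an $m$ a \emph{multiplier}. Second, Stein's inequality \cite{St70} gives
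\begin{equation}\label{eq:stein}
\Big\|\Big(\int_0^\infty|LP_th|^2\,t\,dt\Big)^{1/2}\Big\|_q\lesssim\|h\|_q .
\end{equation}
Both statements extend to $H$-valued functions by Khintchine's inequality. The third fact goes back to Meyer \cite{Me76}:
\begin{equation}\label{eq:meyer}
\Big\|\Big(\int_0^\infty P_t|\nabla P_tg|^2\,dt\Big)^{1/2}\Big\|_p\lesssim\|g\|_p .
\end{equation}
Indeed, let $(X_u)$ be the stationary process. The martingale $P_{T-u}g(X_u)$ has predictable bracket $\int_0^T|\nabla P_{T-u}g|^2(X_u)\,du$. Since $p\ge2$, the $L^{p/2}$ norm of this bracket is $O(\|g\|_p^2)$, see \cite{LLP80}. Conditioning on $X_T$ and letting $T\to\infty$ gives \eqref{eq:meyer}.

\subsection{Weak representation with a commutator}

The next lemma is a heat semigroup version of the representation and the bilinear imbedding in \cite{DIPV26}. It keeps track of the commutator $[L,T]=LT-TL$. Define
\[
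\phi(\lambda)\coloneqq\int_0^\infty(\lambda+u)^{1/2}e^{-3u}\,du,\qquad
\Psi_t\coloneqq\int_t^\infty u^{1/2}LP_{3u-2t}\,du=L^{-1/2}\phi(tL)P_t .
\]
Thus $\Psi_0=\phi(0)L^{-1/2}$ and $\Psi_\infty=0$.

\begin{lemma}\label{lem:rep}
Let $T$ be a linear map from real functions to $H$-valued functions such that $|Tf|\le|\nabla f|$ pointwise. Let $K$ be a function of $L$. Then for $0\le t_1<t_2\le\infty$,
\[
\|P_{2t_1}T\Psi_{t_1}K-P_{2t_2}T\Psi_{t_2}K\|
\lesssim\|K\|+\int_{t_1}^{t_2}\|P_t[L,T]P_{t/2}L^{-1/2}K\|\,dt .
\]
\end{lemma}

\begin{proof}
Since $\Psi_t'=2L\Psi_t-t^{1/2}LP_t$,
\[
-\frac d{dt}P_{2t}T\Psi_t=t^{1/2}LP_{2t}TP_t+P_{2t}[L,T]\big(2\Psi_t-t^{1/2}P_t\big).
\]
Apply the first term to $Kg$ and pair it with $h$. As $|P_tTf|^2\le P_t|\nabla f|^2$, the inequalities \eqref{eq:stein} and \eqref{eq:meyer} give
\[
\int_0^\infty\big|\langle t^{1/2}LP_th,P_tTP_tKg\rangle\big|\,dt\lesssim\|h\|_q\|Kg\|_p .
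\]
The operator $[L,T]$ annihilates constants. So the second term equals $P_{2t}[L,T]P_{t/2}L^{-1/2}m(tL)$ for the multiplier $m(\lambda)=(2\phi(\lambda)-\lambda^{1/2})e^{-\lambda/2}$.
\end{proof}

\section{Smooth weights}\label{sec:weights}

To a function $v>0$ on $\Omega$ we attach
\[
w\coloneqq v^{2\theta},\qquad w_b\coloneqq\max(w,\tau_bw),\qquad
\cN_v(h)^2\coloneqq\sum_{b\in\cB}\E\frac{|\nabla_bh|^2}{w_b}.
\]
We say that $v$ is \emph{$t$-admissible} if $\|v\|_2^2+t\cE(v)\le1$. We say that $h:\Omega\to H$ is a \emph{$t$-test function} if
\[
\E\frac{|h|^2}w+t\,\cN_v(h)^2\le1
\]
for some $t$-admissible $v$. Define
\[
\|F\|_{(t)}^2\coloneqq\sup_{v\ t\text{-admissible}}\E|F|^2w,\qquad
\|F\|_{(t)}^-\coloneqq\sup_{h\ t\text{-test}}\langle h,F\rangle,\qquad
[\nabla f]_p^p\coloneqq\sum_{b}\|\nabla_bf\|_p^p .
\]
By H\"older's inequality and by rescaling $v$,
\begin{equation}\label{eq:compare}
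\|F\|_{(t)}^-\le\|F\|_{(t)}\le\|F\|_p,\qquad
\|F\|_{(s)}\le\|F\|_{(t)}\le(s/t)^{\theta/2}\|F\|_{(s)}\quad(t\le s).
\end{equation}
Also $[\nabla f]_p\le\|\nabla f\|_p$. We denote by $R$, $R_t$ and $D$ the suprema of $\|\nabla f\|_p$, $\|\nabla f\|_{(t)}$ and $[\nabla f]_p$ over all real $f$ with $\|L^{1/2}f\|_p\le1$.

\subsection{Two-point inequalities and a resolvent estimate}

For vectors $\xi,\zeta\neq0$ put $\Phi(\xi)=|\xi|^{q-2}\xi$ and $\mu=\max(|\xi|,|\zeta|)^{2-q}$. Then
\begin{equation}\label{eq:twopoint}
(\xi-\zeta)\cdot(\Phi(\xi)-\Phi(\zeta))\ge(q-1)\frac{|\xi-\zeta|^2}\mu,\qquad
|\Phi(\xi)-\Phi(\zeta)|\le2\frac{|\xi-\zeta|}\mu .
\end{equation}
The first inequality follows by integrating the Hessian of $|\xi|^q/q$ along the segment. For the second, assume $|\xi|\ge|\zeta|$ and use $|\zeta|(|\zeta|^{q-2}-|\xi|^{q-2})\le|\xi|^{q-2}(|\xi|-|\zeta|)$. We also have the elementary equivalence
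\begin{equation}\label{eq:power}
\big(|\xi|^{q/2}-|\zeta|^{q/2}\big)^2\simeq\frac{(|\xi|-|\zeta|)^2}\mu .
\end{equation}
As in \cite{DIPV26}, the weight will be the power $2-q$ of the dual function. The additional fact we need is that this weight is smooth.

\begin{lemma}\label{lem:res}
For $t>0$ and $F:\Omega\to H$,
\[
\|J_tF\|_p+\sqrt t\,\|\nabla J_tF\|_{(t)}\lesssim\|F\|_{(t)}^- .
\]
Consequently $\|P_tF\|_p+\|tLP_tF\|_p\lesssim\|F\|_{(t)}^-$.
\end{lemma}

\begin{proof}
Let $v_0$ be $t$-admissible, let $\|h_0\|_q\le1$, and let $\sum_b\E|\omega_b|^2v_0^{-2\theta}\le1$. By duality it suffices to show that
\[
h\coloneqq J_t\Big(h_0+\sqrt t\sum_b\nabla_b\omega_b\Big)
\]
is a bounded multiple of a $t$-test function. Put $\psi=v_0^{2/q}$, $U=(h,\psi)$ and $v=|U|^{q/2}$. Then $w=|U|^{2-q}\ge v_0^{2\theta}$. Write $\Phi(U)=(\Phi',\Phi'')$. Pairing $(1+tL)U$ with $\Phi(U)$ gives
\[
\|U\|_q^q+\frac t2\sum_b\langle\nabla_bU,\nabla_b\Phi(U)\rangle
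=\langle(h_0,\psi),\Phi(U)\rangle+\sqrt t\sum_b\langle\omega_b,\nabla_b\Phi'\rangle
+\frac t2\sum_b\langle\nabla_b\psi,\nabla_b\Phi''\rangle .
\]
By \eqref{eq:power}, $t\cN_{v}(\psi)^2\le t\cN_{v_0}(\psi)^2\lesssim t\cE(v_0)\le1$. So \eqref{eq:twopoint} and Cauchy--Schwarz yield
\[
\|U\|_q^q+t\cN_v(U)^2\lesssim\|U\|_q^{q-1}+\sqrt t\,\cN_v(U),
\]
and the left side is therefore $O(1)$. Finally $\E|h|^2/w\le\|U\|_q^q=\|v\|_2^2$, and $\cE(v)\lesssim\cN_v(U)^2$ by \eqref{eq:power}. This proves the first assertion. The second follows by using the multipliers $(1+\lambda)e^{-\lambda}$ and $\lambda(1+\lambda)e^{-\lambda}$.
\end{proof}

\subsection{Moving the weight}

The \emph{length} of a permutation $\gamma$ is the least number of transpositions $\tau_b$, $b\in\cB$, with product $\gamma$. Let $\gamma^x$ be the conjugate of $\gamma$ by the translation by $x$, so that $\tau_b^x=\tau_{b+x}$.

\begin{lemma}\label{lem:move}
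If $\gamma$ has length at most $\lambda$ and $b\in\cB$, then for all $v>0$ and all $f$,
\begin{align}
\sum_{x\in V}\E|\nabla_{b+x}f|^2\,|\gamma^xv-v|^{2\theta}&\lesssim(\lambda^2\cE(v))^\theta[\nabla f]_p^2,\label{eq:move1}\\
\sum_{x\in V}\E|\nabla_{b+x}f|^2\,\gamma^xw&\lesssim\E|\nabla f|^2w+(\lambda^2\cE(v))^\theta[\nabla f]_p^2 .\label{eq:move2}
\end{align}
\end{lemma}

\begin{proof}
Write $\gamma=\tau_{b_1}\cdots\tau_{b_m}$ with $m\le\lambda$. Permutations act isometrically, so
\[
\Big(\sum_x\|\gamma^xv-v\|_2^2\Big)^{1/2}\le\sum_{j=1}^m\Big(\sum_x\|\nabla_{b_j+x}v\|_2^2\Big)^{1/2}\le\lambda\sqrt{2\cE(v)} .
\]
H\"older's inequality on $\Omega\times V$, with $2/p+\theta=1$, gives \eqref{eq:move1}. For \eqref{eq:move2} use $\gamma^xw\le2w+2|\gamma^xv-v|^{2\theta}$.
\end{proof}

\subsection{Short times}

\begin{proposition}\label{prop:short}
Let $s\ge1$. Then
\begin{equation}\label{eq:A}
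R\lesssim1+s^{\theta/2}R_s .
\end{equation}
Moreover, if $m(\lambda)$ and $\lambda^{-1/2}m(\lambda)$ are multipliers and $m(0)=0$, then
\begin{equation}\label{eq:loc}
\|\nabla m(sL)f\|_p\lesssim\sqrt s\,\|L^{1/2}f\|_p .
\end{equation}
\end{proposition}

\begin{proof}
Take $T=\nabla$ and $H=\ell^2(\cB)$. Transpositions on disjoint bonds commute. So for $h=(h^b)_{b\in\cB}$,
\[
\langle h,[L,\nabla]f\rangle=\sum_{b\cap b'\ne\varnothing}\big(\langle\nabla_bh^b,\nabla_{b'}f\rangle-\langle\nabla_{b'}h^b,\nabla_bf\rangle\big).
\]
Apply Cauchy--Schwarz, with the weights $w_b$ and $w_{b'}$ respectively, and then \eqref{eq:move2} with $\lambda=1$. This gives $\|[L,\nabla]f\|_{(t)}^-\lesssim t^{-(1+\theta)/2}\|\nabla f\|_p$ for $t\le1$. By Lemmas \ref{lem:rep} and \ref{lem:res}, for $t_0\le1$,
\[
\|\nabla L^{-1/2}K\|\lesssim\|K\|+\|P_{2t_0}\nabla\Psi_{t_0}K\|+t_0^{(1-\theta)/2}\|\nabla L^{-1/2}K\| .
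\]
Fix $t_0=t_0(p,d)$ so small that the last term is absorbed. By Lemma \ref{lem:res} again,
\[
\|\nabla L^{-1/2}K\|\lesssim\|K\|+\sup_{\|g\|_p\le1}\|\nabla\Psi_{t_0}Kg\|_{(t_0)} .
\]
For $K=1$ the right side is $O(1+R_{t_0})$, and \eqref{eq:A} follows from \eqref{eq:compare}. For $K=L^{1/2}(1+L^{1/2})^{-1}$, Lemma \ref{lem:res} bounds the supremum by a constant times $\|(1+t_0L)\Psi_{t_0}K\|\lesssim1$. Hence $\|\nabla f\|_p\lesssim\|L^{1/2}f\|_p+\|f\|_p$ for all $f$, which implies \eqref{eq:loc}.
\end{proof}

\section{Tagged derivatives and bilinear estimates}\label{sec:tagged}

For long times the gradient should be indexed by the particles rather than by the bonds. A \emph{field} is a function $h:\Omega\to\ell^2(\cA)$. Let $h_x(\sigma)$ be the component of $h(\sigma)$ at the label $\sigma(x)$. Then $|h|^2=\sum_xh_x^2$, and
\begin{equation}\label{eq:field}
(\gamma h)_{\gamma x}=\gamma h_x,\qquad h_{b,x}\coloneqq(\nabla_bh)_x=\tau_bh_{\tau_bx}-h_x .
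\end{equation}
Here and below $\gamma h_x$ means $\gamma(h_x)$. The \emph{tagged derivatives} of a real function $f$ are the fields
\[
(\partial_if)_x\coloneqq\nabla_{x,x+e_i}f,\qquad1\le i\le d .
\]
They satisfy $\sum_i|\partial_if|^2=|\nabla f|^2$.

Let $\ell$ be an integer with $3\le\ell\le N/10$. An \emph{$\ell$-kernel} is a real function $k$ supported in $[\ell,4\ell]^d$ such that $|k(z)-k(z')|\lesssim\ell^{-d-2}$ for all neighbors $z\sim z'$. Then $\sum_z|k(z)|\lesssim\ell^{-1}$, and the moments $a_i(k)=\sum_zk(z)z_i$ are $O(1)$. The corresponding \emph{coarse derivative} is the field
\[
(\partial^kf)_x\coloneqq\sum_yk(y-x)\nabla_{xy}f .
\]

\subsection{Elementary forms}

An \emph{elementary form of type $b\in\cB$} is a bilinear form
\[
(h,f)\longmapsto\sum_{x\in V}\langle\gamma^xh_{b+x,x},\nabla_{b'+x}f\rangle,
\]
where $b'\in\cB$ and $\gamma$ has length $O(\ell)$. The type is the position, relative to the tagged particle, of the bond at which $h$ is differentiated. The \emph{mass} of a linear combination $\sum_jc_j\Lambda_j$ of elementary forms is $\sum_j|c_j|$. We abbreviate
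\[
M_t(f)\coloneqq\|\nabla f\|_{(t)}+[\nabla f]_p .
\]

\begin{lemma}\label{lem:forms}
Let $\Lambda=\sum_jc_j\Lambda_j$ have mass at most $m$, and suppose that each type carries mass at most $m'$. If $t\ge\ell^2$ and the field $h$ is a $t$-test function, then
\[
|\Lambda(h,f)|\lesssim\sqrt{mm'/t}\;M_t(f).
\]
\end{lemma}

\begin{proof}
Let $v$ be a $t$-admissible function associated with $h$. By Cauchy--Schwarz,
\[
|\Lambda(h,f)|^2\le\Big(\sum_j|c_j|\sum_x\E\frac{h_{b_j+x,x}^2}{w_{b_j+x}}\Big)
\Big(\sum_j|c_j|\sum_x\E|\nabla_{b'_j+x}f|^2\,\gamma_j^xw_{b_j+x}\Big).
\]
Different types involve different components $h_{b,x}$, so the first factor is at most $m'\cN_v(h)^2\le m'/t$. Next, $\gamma_j^xw_{b_j+x}\le\gamma_j^xw+(\gamma_j\tau_{b_j})^xw$. By \eqref{eq:move2}, the second factor is $O(mM_t(f)^2)$.
\end{proof}

For each ordered pair $y\ne z$ choose a shortest path from $y$ to $z$, in a way that commutes with translations. Going along this path and back writes $\tau_{yz}=\tau_{b_1}\cdots\tau_{b_m}$, where the last bond of the path occurs once and the others twice. With $\gamma_j=\tau_{b_1}\cdots\tau_{b_{j-1}}$, telescoping and \eqref{eq:field} give
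\begin{equation}\label{eq:path}
\nabla_{yz}f=\sum_{j=1}^m\gamma_j\nabla_{b_j}f,\qquad
(\nabla_{yz}h)_x=\sum_{j=1}^m\gamma_jh_{b_j,\gamma_j^{-1}x} .
\end{equation}
If $x\notin\{y,z\}$, then $\gamma_j^{-1}x$ is either $x$ or, when $x$ lies on the path, its predecessor. In this case each type $b_j-\gamma_j^{-1}x$ occurs at most four times in the second sum.

\subsection{Coarse derivatives}

The next proposition is the core of the proof. Counting mass alone would give $\ell^{-1}$ in \eqref{eq:comm}. The extra factor $\ell^{-1/2}$ appears because the mass is spread over many types.

\begin{proposition}\label{prop:coarse}
If $k$ is an $\ell$-kernel and $t\ge\ell^2$, then
\begin{align}
\big\|[L,\partial^k]f\big\|_{(t)}^-&\lesssim\ell^{-3/2}t^{-1/2}M_t(f),\label{eq:comm}\\
\Big\|\partial^kf-\sum_ia_i(k)\partial_if\Big\|_{(t)}^-&\lesssim\ell\,t^{-1/2}M_t(f).\label{eq:scale}
\end{align}
\end{proposition}

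\begin{proof}
We begin with \eqref{eq:comm}. By \eqref{eq:field}, $(\tau_b\partial^kf)_x=\sum_yk(\tau_by-\tau_bx)\nabla_{xy}\tau_bf$. Therefore
\[
([L,\partial^k]f)_x=\sum_b\sum_y\big[k(y-x)-k(\tau_by-\tau_bx)\big]\nabla_{xy}\tau_bf .
\]
Since $k$ vanishes near the origin, a nonzero term has either $b=\{y,y'\}\not\ni x$ or $b=\{x,x'\}\not\ni y$. Write $\tau_b=1+\nabla_b$. The two kinds of bonds contribute equally to the part with $1$, because $\{y-x':x'\sim x\}=\{y'-x:y'\sim y\}$. Grouping the two orientations of each bond $\{y,y'\}$, we find $([L,\partial^k]f)_x=\mathrm I_x+\mathrm{II}_x$, where
\begin{align*}
\mathrm I_x&=\sum_{\{y,y'\}\in\cB}\big[k(y-x)-k(y'-x)\big](\tau_{xy}-\tau_{xy'})(1+\tau_{yy'})f,\\
\mathrm{II}_x&=\sum_{x'\sim x}\sum_y\big[k(y-x)-k(y-x')\big]\nabla_{xy}\nabla_{xx'}f .
\end{align*}

Conjugation by $\tau_{yy'}$ changes the sign of $\tau_{xy}-\tau_{xy'}$. Hence
\[
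(\tau_{xy}-\tau_{xy'})(1+\tau_{yy'})=-\nabla_{yy'}(\nabla_{xy}-\nabla_{xy'}),
\]
and
\[
\sum_x\langle h_x,\mathrm I_x\rangle=-\sum_x\sum_{\{y,y'\}\in\cB}\big[k(y-x)-k(y'-x)\big]\langle h_{yy',x},(\nabla_{xy}-\nabla_{xy'})f\rangle .
\]
Expand the differences of $f$ by \eqref{eq:path}. We get a combination of elementary forms of $O(\ell^d)$ types, each type carrying mass $O(\ell^{-d-1})$.

In $\mathrm{II}_x$ the coefficients sum to zero over $y$, so $\nabla_{xy}$ may be replaced by $\tau_{xy}$. Grouping the two orientations of $\{x,x'\}$ gives
\[
\sum_x\langle h_x,\mathrm{II}_x\rangle=\sum_{\{x,x'\}\in\cB}\sum_y\big[k(y-x)-k(y-x')\big]\langle\tau_{xy}h_x-\tau_{x'y}h_{x'},\nabla_{xx'}f\rangle .
\]
We have $h_{x'}=\tau_{xx'}(h_x+h_{xx',x})$ and $\tau_{x'y}\tau_{xx'}=\tau_{xy}\tau_{x'y}$. As $\tau_{x'y}$ fixes $x$, it follows that
\[
\tau_{xy}h_x-\tau_{x'y}h_{x'}=-\tau_{xy}(\nabla_{x'y}h)_x-\tau_{xy}\tau_{x'y}h_{xx',x} .
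\]
By \eqref{eq:path} this is a sum of $O(\ell)$ terms in which each type occurs at most five times. Moreover $\sum_y|k(y-x)-k(y-x')|\lesssim\ell^{-2}$.

Altogether $\langle h,[L,\partial^k]f\rangle$ has mass $O(\ell^{-1})$, and each type carries mass $O(\ell^{-2})$. Lemma \ref{lem:forms} gives \eqref{eq:comm}.

To prove \eqref{eq:scale}, we show that $B(x,y)\coloneqq\langle h_x,\nabla_{xy}f\rangle$ is nearly additive. Let $x,y,z$ be distinct with $y\sim z$. From $h_y=\tau_{xy}h_x-(\nabla_{xy}h)_y$ and $\tau_{xy}\tau_{yz}=\tau_{yz}\tau_{xz}$ we get
\[
B(x,y)+B(y,z)=\langle h_x,\tau_{yz}\tau_{xz}f-f\rangle-\langle(\nabla_{xy}h)_y,\nabla_{yz}f\rangle .
\]
The first term on the right is $B(x,z)+\langle h_{yz,x},\tau_{xz}f\rangle$. Since $h_{yz,x}=\nabla_{yz}h_x$ and $\nabla_{yz}^2=-2\nabla_{yz}$, we obtain
\[
B(x,y)+B(y,z)-B(x,z)=\big\langle h_{yz,x},\nabla_{xz}f-\tfrac12\nabla_{yz}f\big\rangle-\langle(\nabla_{xy}h)_y,\nabla_{yz}f\rangle .
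\]
Suppose the three points are within distance $O(\ell)$. By \eqref{eq:path}, the sum of the right side over all translates of the triple has mass $O(\ell)$. Now follow a monotone path from $0$ to a point $z\in[\ell,4\ell]^d$. It has $z_i$ steps in direction $e_i$, so
\[
\sum_xB(x,x+z)-\sum_iz_i\langle h,\partial_if\rangle
\]
has mass $O(\ell^2)$. Multiplying by $k(z)$ and summing over $z$ gives mass $O(\ell)$. Lemma \ref{lem:forms} with $m'=m$ proves \eqref{eq:scale}.
\end{proof}

\subsection{Long times}

In the rest of this section $s\ge32$ and $N\ge10s^{2/5}$. We put
\[
M\coloneqq R_s+D,\qquad\eta\coloneqq\sqrt s+s^{-1/10}M .
\]
By \eqref{eq:compare}, $M_t(f)\le M\|L^{1/2}f\|_p$ for all $t\ge s$.

\begin{lemma}\label{lem:long}
For all $f$ and $i$ we have $\|P_{2s}\partial_if\|_p\lesssim\eta\,\|L^{1/2}f\|_p$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:claim}
t\,\|P_t[L,\partial_i]P_{t/2}L^{-1/2}\|\lesssim t^{-1/10}M,\qquad t\ge s .
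\end{equation}
Let $u=P_{t/2}L^{-1/2}g$, where $\E g=0$ and $\|g\|_p\le1$. Then
\[
M_t(u)+tM_t(Lu)\lesssim M\|P_{t/4}g\|_p\le M .
\]

Suppose first that $10t^{2/5}\le N$, and put $\ell=\lfloor t^{2/5}\rfloor$. Fix a smooth $\chi\ge0$ that is supported in $[2,3]^d$ and positive in its interior. Define
\begin{equation}\label{eq:rho}
\rho(z)=\frac{\chi(z/\ell)}{\sum_{z'}\chi(z'/\ell)},\qquad\rho_i(z)=\rho(z+e_i),\qquad k_i=\rho-\rho_i .
\end{equation}
Both $\rho_i/\ell$ and $k_i$ are $\ell$-kernels, and $a_j(k_i)=\delta_{ij}$. Write
\[
[L,\partial_i]=[L,\partial^{k_i}]+L(\partial_i-\partial^{k_i})-(\partial_i-\partial^{k_i})L .
\]
By Lemma \ref{lem:res} and Proposition \ref{prop:coarse},
\[
t\,\|P_t[L,\partial_i]u\|_p\lesssim\big(\ell^{-3/2}t^{1/2}+\ell\,t^{-1/2}\big)M\lesssim t^{-1/10}M .
\]

Suppose now that $10t^{2/5}>N$, so that $t/N^2\gtrsim t^{1/5}$. The spectral gap of $L$ equals that of one random walk on $V$ \cite{CLR10}, which is of order $N^{-2}$. Interpolation between $L^2$ and $L^\infty$ gives $\|P_{t/4}g\|_p\lesssim e^{-ct^{1/5}}$ with $c=c(p)>0$. By Lemma \ref{lem:res},
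\[
t\,\|P_t[L,\partial_i]u\|_p\lesssim M_t(u)+tM_t(Lu)\lesssim e^{-ct^{1/5}}M .
\]
This proves \eqref{eq:claim}.

Lemma \ref{lem:rep}, with $T=\partial_i$ and the interval $[s,\infty]$, now gives $\|P_{2s}\partial_i\Psi_s\|\lesssim1+s^{-1/10}M$. Finally,
\[
f=\phi(0)^{-1}\Psi_sL^{1/2}f+m(sL)f+\E f,\qquad m(\lambda)=1-e^{-\lambda}\phi(\lambda)/\phi(0),
\]
and \eqref{eq:loc} applies to the middle term.
\end{proof}

\subsection{Recovering the nearest-neighbor gradient}

\begin{proposition}\label{prop:B}
If $s\ge32$ and $N\ge10s^{2/5}$, then
\begin{equation}\label{eq:B}
R_s\lesssim\sqrt s+s^{-\theta/10}(R_s+D).
\end{equation}
\end{proposition}

\begin{proof}
Let $\|L^{1/2}f\|_p\le1$, $u=P_sf$ and $\ell=\lfloor s^{2/5}\rfloor$. By \eqref{eq:loc},
\[
\|\nabla(f-u)\|_p+s\|\nabla Lu\|_p\lesssim\sqrt s .
\]
So it is enough to estimate $\|\nabla u\|_{(s)}$.

\emph{Step 1: coarse derivatives.} Let $k$ be an $\ell$-kernel and $G=\partial^ku$. We have $LG=[L,\partial^k]u+\partial^kLu$. Applying \eqref{eq:comm} to the first term and \eqref{eq:scale} to the second gives $s\|LG\|_{(s)}^-\lesssim\eta$. The function $(1-e^{-2\lambda})(1+\lambda)/\lambda$ is a multiplier, so by Lemma \ref{lem:res}
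\[
\|G-P_{2s}G\|_p\lesssim\|sJ_sLG\|_p\lesssim\eta .
\]
Also $\|P_{2s}G\|_p\lesssim\eta$, by \eqref{eq:scale} and Lemmas \ref{lem:res} and \ref{lem:long}. Hence $\|(1+sL)G\|_{(s)}^-\lesssim\eta$, and Lemma \ref{lem:res} yields
\begin{equation}\label{eq:G}
\|\partial^ku\|_p+\sqrt s\,\|\nabla\partial^ku\|_{(s)}\lesssim\eta .
\end{equation}

\emph{Step 2: an exact identity.} Fix $i$ and an $s$-admissible $v$. Take $\rho,\rho_i,k_i$ from \eqref{eq:rho}. For $x\in V$ write
\[
x'=x+e_i,\qquad b=\{x,x'\},\qquad A_x=\sum_y\rho(y-x)\nabla_{xy} .
\]
By \eqref{eq:field}, $(\tau_b\partial^{\rho_i}u)_x=A_x\tau_bu$. Therefore
\[
A_x\nabla_bu=(\nabla_b\partial^{\rho_i}u)_x-(\partial^{k_i}u)_x .
\]
Since $\rho_i/\ell$ and $k_i$ are $\ell$-kernels and $\ell^2\le s$, \eqref{eq:G} shows that
\begin{equation}\label{eq:Ax}
\sum_x\E|A_x\nabla_bu|^2w\lesssim\eta^2 .
\end{equation}

\emph{Step 3: removing $A_x$.} Suppose that $\tau_b\varphi=-\varphi$ and $y\notin b$. Conjugation by $\tau_b$ gives $\|\nabla_{x'y}\varphi\|_2=\|\nabla_{xy}\varphi\|_2$. As $\tau_b=\tau_{xy}\tau_{x'y}\tau_{xy}$, we get $2\|\varphi\|_2=\|\nabla_b\varphi\|_2\le3\|\nabla_{xy}\varphi\|_2$. Hence
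\[
-\langle A_x\varphi,\varphi\rangle=\frac12\sum_y\rho(y-x)\|\nabla_{xy}\varphi\|_2^2\ge\frac29\|\varphi\|_2^2 .
\]
The operator $A_x$ has norm at most $2$ on $L^2$. Splitting an arbitrary $\varphi$ into its odd and even parts under $\tau_b$, we conclude that
\[
\|\varphi\|_2\lesssim\|A_x\varphi\|_2+\|\varphi+\tau_b\varphi\|_2 .
\]
Take $\varphi=v^\theta\nabla_bu$ and use $|\alpha^\theta-\beta^\theta|\le|\alpha-\beta|^\theta$. This gives
\[
\E|\nabla_bu|^2w\lesssim\E|A_x\nabla_bu|^2w+\E|\nabla_bu|^2\Big(|\nabla_bv|^{2\theta}+\sum_z\rho(z)|\nabla_{x,x+z}v|^{2\theta}\Big).
\]
Sum over $x$ and $i$. By \eqref{eq:Ax} and \eqref{eq:move1},
\[
\|\nabla u\|_{(s)}\lesssim\eta+(\ell^2/s)^{\theta/2}D\lesssim\sqrt s+s^{-\theta/10}M .\qedhere
\]
\end{proof}

\section{Entropy and the diagonal estimate}\label{sec:entropy}

\subsection{A bound for a single bond}

Write $W_t\coloneqq P_t(f^2)-(P_tf)^2$. The next lemma follows the entropy method of \cite{EK10,BDKY15}. In our setting the entropy and the number of bonds are both proportional to the volume, so the volume cancels.

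\begin{lemma}\label{lem:ent}
There is $s_0=s_0(d)\ge32$ such that for $t\ge s_0$ and every bond $b$, pointwise on $\Omega$,
\[
|\nabla_bP_tf|^2\lesssim\frac{\log t}t\,(W_t+\tau_bW_t).
\]
\end{lemma}

\begin{proof}
Write $P_t=\sum_\gamma\pi_t(\gamma)\gamma$, where $\pi_t$ is the law of the random walk on permutations of $V$. Then $\tau_bP_t=\sum_\gamma\pi_t(\tau_b\gamma)\gamma$. Put
\[
\delta(t)\coloneqq\sum_\gamma\frac{(\pi_t(\tau_b\gamma)-\pi_t(\gamma))^2}{\pi_t(\tau_b\gamma)+\pi_t(\gamma)} .
\]
By the symmetries of the torus, $\delta(t)$ does not depend on $b$. It is nonincreasing in $t$, because $(\alpha-\beta)^2/(\alpha+\beta)$ is jointly convex and $\pi_{t+u}$ is an average of right translates of $\pi_t$.

Let $S(t)=-\sum_\gamma\pi_t\log\pi_t$. From $(\alpha-\beta)\log(\alpha/\beta)\ge2(\alpha-\beta)^2/(\alpha+\beta)$ we get
\[
S'(t)=\frac12\sum_b\sum_\gamma(\pi_t(\tau_b\gamma)-\pi_t(\gamma))\log\frac{\pi_t(\tau_b\gamma)}{\pi_t(\gamma)}\ge|\cB|\,\delta(t).
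\]
Under $\pi_t$, each $\gamma(x)$ is the projection to $V$ of a simple random walk on $\Z^d$ at time $t$. Its entropy is $O(\log t)$ for $t\ge2$. By subadditivity, $S(t)\lesssim N^d\log t$. Thus $\delta(t)\lesssim t^{-1}\log t$.

Fix $\sigma$, and let $c$ be the average of $P_tf(\sigma)$ and $\tau_bP_tf(\sigma)$. Cauchy--Schwarz applied to $f-c$ gives, at $\sigma$,
\[
|\nabla_bP_tf|^2\le\delta(t)\big(W_t+\tau_bW_t+\tfrac12|\nabla_bP_tf|^2\big).
\]
Choose $s_0$ so that the above bound ensures $\delta(s_0)\le1$.
\end{proof}

\subsection{The diagonal estimate}

\begin{proposition}\label{prop:C}
For $s\ge s_0$,
\begin{equation}\label{eq:C}
D\lesssim\sqrt s+\sqrt{\log s}\;R_s .
\end{equation}
\end{proposition}

\begin{proof}
Let $f$ be nonconstant with $\|L^{1/2}f\|_p\le1$. Put
\[
v_t=W_t^{p/4},\qquad I(t)=\E|\nabla P_tf|^2W_t^{p/2-1},\qquad Y=\frac1s\int_0^{2s}I(t)\,dt .
\]
Since $W_t^{p/2-1}=v_t^{2\theta}$, the definition of $R_s$ gives
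\begin{equation}\label{eq:I}
I(t)\le R_s^2\big(\|v_t\|_2^2+s\cE(v_t)\big)^\theta .
\end{equation}
On the other hand, $W_0=0$ and $(\frac d{dt}+L)W_t=|\nabla P_tf|^2$. Pair this equation with $W_t^{p/2-1}$ and use
\[
(\alpha-\beta)(\alpha^{p/2-1}-\beta^{p/2-1})\gtrsim(\alpha^{p/4}-\beta^{p/4})^2 .
\]
After integration in time we obtain
\[
\sup_{t\le2s}\|v_t\|_2^2+\int_0^{2s}\cE(v_t)\,dt\lesssim sY .
\]
By \eqref{eq:I} and Jensen's inequality, $Y\lesssim R_s^2(sY)^\theta$. That is, $Y\lesssim R_s^p\,s^{p/2-1}$.

Choose $t\in[s,2s]$ with $I(t)\le Y$. The function $|\nabla_bP_tf|$ is invariant under $\tau_b$, so Lemma \ref{lem:ent} gives
\[
[\nabla P_tf]_p^p\lesssim\Big(\frac{\log s}s\Big)^{p/2-1}I(t)\lesssim(\log s)^{p/2-1}R_s^p .
\]
Finally $[\nabla(f-P_tf)]_p\lesssim\sqrt s$ by \eqref{eq:loc}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:B} and \eqref{eq:C}, there is $C=C(p,d)$ such that
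\[
R_s\le C\sqrt s+Cs^{-\theta/10}\sqrt{\log s}\;R_s
\]
whenever $s\ge s_0$ and $N\ge10s^{2/5}$. Fix $s=s(p,d)\ge s_0$ so that the coefficient of $R_s$ on the right is at most $1/2$. Since $R_s$ is finite, $R_s\le2C\sqrt s$. Then \eqref{eq:A} bounds $R$ by a constant depending only on $p$ and $d$. Only finitely many values $N<10s^{2/5}$ remain, and $R$ is finite for each of them. \qed

\section{The reverse inequality and the remaining proofs}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The first inequality is Theorem \ref{thm:main}. For the second, put $A=L^{1/2}$. The antisymmetry of $\omega_b$ gives
\begin{equation}\label{eq:weak}
\langle Af,Au\rangle=\frac12\sum_b\langle\omega_b,\nabla_bu\rangle\qquad\text{for all }u .
\end{equation}
Taking $u=f$ shows that $\|Af\|_2\le\|\omega\|_2$. This settles $p=2$, so let $p>2$. For $0<t\le1$ define
\[
F(t)=\frac1t\sup\{\E(m\,Af):0\le m\le1,\ \E m=t\},
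\]
and define $Q(t)$ in the same way with $|\omega|^2$ in place of $Af$. These are the averages over $(0,t)$ of the decreasing rearrangements of $Af$ and $|\omega|^2$. In particular $F\ge0$, since $\E Af=0$.

Let $t<1/2$, $0\le m\le1$ and $\E m=t$. Following \cite{OSS26}, we solve an obstacle problem. Minimize
\[
\tfrac12\langle Au,u\rangle+\langle\tfrac12-m,u\rangle\qquad\text{over }u\ge0 .
\]
A minimizer exists, because $A$ is positive definite on mean-zero functions and $t<1/2$. The function $m'=m-Au$ satisfies $m'\le1/2$, with equality on $O=\{u>0\}$. Outside $O$ we have $Au\le0$ by \eqref{eq:sqrt}. Thus $0\le m'\le1/2$ and $\E m'=t$. It follows that $O$ has measure at most $2t$, and that $\|Au\|_2^2\le2t$.

Now $|\nabla_bu|\le|\nabla_bu|(1_O+\tau_b1_O)$, and $|\omega_b||\nabla_bu|$ is invariant under $\tau_b$. So \eqref{eq:weak} gives
\[
\E(m-m')Af\le\|1_O\,\omega\|_2\|\nabla u\|_2\le3t\sqrt{Q(2t)} .
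\]
Since $2m'$ is a competitor for $F(2t)$, we conclude that
\[
F(t)\le F(2t)+3\sqrt{Q(2t)},\qquad t<1/2 .
\]
For $t\ge1/2$ we have $F(t)\le2\|\omega\|_2$. Take norms in $L^p(0,1)$ and apply Hardy's inequality in $L^{p/2}$ to $Q$. This gives $\|F\|_p\le2^{-1/p}\|F\|_p+C_p\|\omega\|_p$. Hence $\|(Af)_+\|_p\le\|F\|_p\le C_p'\|\omega\|_p$. The same argument applies to $-f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Take $\cA=V$ and fix $\eta_0\in\{-1,1\}^V$. The map $\sigma\mapsto\eta_0\circ\sigma$ intertwines all transpositions, and it sends the measure on $\Omega$ to the uniform measure on the slice of $\eta_0$. So Theorem \ref{thm:two} gives the equivalence on every slice. Every permutation-invariant measure is a mixture of these measures. The bounds for $\nabla P_tf$ follow from $\|L^{1/2}P_tf\|_p\lesssim\min\{t^{-1/2}\|f\|_p,\|L^{1/2}f\|_p\}$.

Let $f$ be local on $\{-1,1\}^{\Z^d}$, and identify $V$ with a box centered at the origin. For large $N$ the gradients on the torus and on $\Z^d$ agree. For fixed $t$, the function $P_tf$ on the torus converges uniformly to its counterpart on $\Z^d$. Indeed, the two processes can be coupled until one of the finitely many backward trajectories from the support of $f$ reaches the boundary of the box. Moreover $\|f-P_tf\|_\infty\le C_f\min(t,1)$ uniformly in $N$. By \eqref{eq:sqrt}, $L^{1/2}f$ converges uniformly as well, and the inequalities pass to the limit.
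\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $f$ be the indicator of one configuration. Then $|\nabla f|\ge1$ at each of its $|\cB|$ neighbors, so $\|\nabla f\|_p\ge|\cB|^{1/p}\|f\|_p$. On the other hand, $\|1-P_t\|\le2\min(1,t|\cB|)$. By \eqref{eq:sqrt}, $\|L^{1/2}f\|_p\le3|\cB|^{1/2}\|f\|_p$.
\end{proof}

\end{document}
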